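# Approximating Airports and Railways with Non-Uniform Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the airport and railway problem (AR), $n$ cities in a metric space must be partitioned into trees, each containing an open airport, at minimum total cost of airports and edges. Earlier algorithms for AR assume that all airports have the same capacity. We study the problem in which every potential airport $v$ has its own opening cost and its own hard capacity $k(v)$.

For general metrics we give a randomized polynomial-time $O(\log n)$-approximation that respects all capacities. The best bound we can derive from earlier work is $O(k_{\max}/k_{\min})$, which can be linear in $n$. If airport $v$ may serve $\lceil(1+\mu)k(v)\rceil$ cities, where $0<\mu\le1$, we obtain the factor $O(1/\mu)$. For doubling metrics, such as the Euclidean plane, and for minor-free graphs, we obtain a constant factor without resource augmentation in randomized quasi-polynomial time.

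The same bounds hold for multi-depot routing of unit-demand customers by a fixed fleet of single-trip vehicles with different capacities and fixed costs.

## 1 Introduction

The airport and railway problem was proposed by Adamaszek, Antoniadis and Mömke [1] to join capacitated facility location with network design. We consider its *non-uniform* version. The input is a metric $d$ on a set $V$ of $n$ cities, together with an opening cost $a(v)\ge0$ and a capacity $k(v)\in\{1,\dots,n\}$ for each city. A solution partitions $V$ into trees and opens one airport in each tree. A tree with airport $v$ may contain at most $k(v)$ cities. We minimize the opening costs plus the total length of the trees, and write $\mathrm{opt}$ for the minimum.

The airport capacity also limits how many cities can share a railway line. With equal capacities, any line can therefore take the place of any other. Earlier algorithms use this when they cut a tour into blocks of one size, or when they count the lines along an edge by dividing the flow by $k$. With different capacities there is no single block size, and the cost of moving passengers depends on which airport serves them.

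**Related work.** For uniform capacities, Adamaszek, Antoniadis, Kumar and Mömke [2] gave a $\frac43(2+1/\mu)$-approximation with capacity $(1+\mu)k$, for integral $\mu k$. They also gave a constant factor without augmentation in the plane. Jowhari and Nematollahi [9] improved the trade-off and proved APX-hardness on trees. Salavatipour and Tian [12] obtained the factor $O(\log n)$ without augmentation, and constant factors in quasi-polynomial time for doubling and planar metrics.

Zhao and Xiao [18] recently found a constant-factor approximation for uniform AR in general metrics. Their result extends to location routing with different depot capacities, provided all vehicles have one capacity, not larger than that of any depot. Choosing $k_{\min}$ as this capacity gives an $O(k_{\max}/k_{\min})$-approximation for our problem. The bifactor algorithm of Carrasco Heine, Demleitner and Matuschke [3] also has a single vehicle capacity.

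In capacitated facility location, where clients have direct links, non-uniform capacities were first handled within a constant factor by Pál, Tardos and Wexler [11]. Routing with a fixed heterogeneous fleet has long been studied with heuristics [15].

**Our results.** To our knowledge, the following is the first polylogarithmic guarantee for non-uniform AR.

▶ **Theorem 1.** *There is a randomized polynomial-time algorithm for metric non-uniform AR that respects all capacities and has expected cost $O(\log n)\cdot\mathrm{opt}$. On ultrametrics the factor is $O(1)$.*

As in [12], we embed the metric into a tree. A dynamic program would now have to record the capacities of all lines crossing an edge. We instead solve one linear program per subtree and round it level by level.

A small resource augmentation removes the dependence on $n$. Up to a constant factor, the trade-off of [2] holds for arbitrary capacities.

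▶ **Theorem 2.** *For $0<\mu\le1$, there is a randomized polynomial-time algorithm for metric non-uniform AR that has expected cost $O(1/\mu)\cdot\mathrm{opt}$ and assigns at most $\lceil(1+\mu)k(v)\rceil$ cities to each open airport $v$.*

▶ **Theorem 3.** *Suppose that $d$ has bounded doubling dimension, or is the shortest-path metric of a graph on $V$ that excludes a fixed minor. Then a randomized quasi-polynomial-time algorithm for non-uniform AR respects all capacities and has expected cost $O(1)\cdot\mathrm{opt}$.*

All three algorithms rest on a structural fact about arbitrary metrics (Lemma 6). Up to a constant factor, it suffices to pay for one forest shared by all airports, and for the *radius* of each airport.

▶ **Corollary 4.** *Consider unit-demand customers and vehicles in a metric space. Each vehicle has its own depot, capacity and fixed cost, and makes at most one tour. The objective is the total tour length plus the fixed costs of the vehicles used. The guarantees of Theorems 1–3 hold for feasible instances of this problem, under the same assumptions on the metric, where $n$ counts customers and vehicles.*

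We do not obtain a constant factor in general metrics without augmentation. That question remains open.

Section 2 proves the structural lemma. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3.

## 2 Relaxed AR: Replacing Trees by Balls

Let $\mathrm{mst}(X)$ be the length of a minimum spanning tree on $X$. By doubling and shortcutting, it is at most twice the length of any connected graph containing $X$.

In the *fleet problem* we have vehicles $I$ with integer capacities $k_i\ge 1$, clients $J$, and a metric $d$ on these $N=|I|+|J|$ points. An *assignment* partitions $J$ into sets $J_i$ with $|J_i|\le k_i$. Its cost is $\sum_i\mathrm{mst}(\{i\}\cup J_i)$.

Given an AR instance, take $J=V$. For each city $v$, place a vehicle of capacity $k(v)$ at the end of a new pendant edge of length $a(v)$ attached to $v$.

▶ **Lemma 5.** *This fleet instance has optimum at most $\mathrm{opt}$. Any partition $(J_v)$ of cost $z$ can be converted in polynomial time into an AR network of cost at most $6z$ in which airport $v$ serves $|J_v|$ cities.*

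**Proof.** The first claim is immediate. For the second, let $A=\{v:J_v\ne\emptyset\}$. Then
$$z\ge\sum_{v\in A}\bigl(a(v)+\mathrm{mst}(J_v\cup\{v\})\bigr).$$
Choose $s(v)\in J_v$ for each $v\in A$. As $s$ is injective, the arcs $v\to s(v)$ form disjoint paths and cycles.

Define a permutation $\pi$ of $V$ as follows. It maps $s(v)$ to $v$, maps the first vertex of each path to the last, and fixes everything else. Then $\sum_jd(j,\pi(j))\le2\sum_{v\in A}d(v,s(v))$. The sets $\pi(J_v)$ partition $V$, and $v\in\pi(J_v)$. Add the edges $\{j,\pi(j)\}$, $j\in J_v$, to the tree on $J_v\cup\{v\}$, and shortcut. This gives the bound. ◀

Pendant edges also model the fixed costs in Corollary 4, and doubling turns trees into tours. Hence it suffices to solve the fleet problem. From now on, $\mathrm{opt}$ denotes its optimum.

Let $\lambda$ be the least value for which some assignment has $d(i,j)\le\lambda$ whenever $j\in J_i$. It can be found by bipartite matching, and $\lambda\le\mathrm{opt}\le N\lambda$. We assume $\lambda>0$, since otherwise that assignment is optimal.

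▶ **Lemma 6 (Regrouping).** *Let a set $X$ of clients be partitioned into groups $X_g$, where $X_g$ lies within distance $\rho_g$ of a point $p_g$. In polynomial time one can find a partition $(X'_g)$ of $X$ with $|X'_g|=|X_g|$ and*
$$\sum_g\mathrm{mst}(\{p_g\}\cup X'_g)=O\Bigl(\mathrm{mst}(X)+\sum_g\rho_g\Bigr).$$

The difficulty is to avoid paying $\mathrm{mst}(X)$ once per distance scale. We do this with a potential function. It is a discrete relative of the principle that a curve of finite length is nearly straight at most scales [10].

**Proof.** Groups with $\rho_g=0$ cost nothing and can be removed. Scale so that all $\rho_g\ge1$. Put $Z=\mathrm{mst}(X)+\sum_g\rho_g$ and $r_t=32^t$. The *level* of group $g$ is the least $t\ge1$ with $\rho_g\le r_t$. Let $m_t$ be the number of groups of level $t$.

Fix a minimum spanning tree $M$ of $X$. An edge of $M$ is *short* at level $t$ if its length is at most $r_t$. Let $e_t$ count the other edges of $M$. Summing geometric series gives $\sum_t(m_t+e_t)r_t=O(Z)$.

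*A hierarchy.* We construct nested partitions of $X$ into *cells*, of diameter at most $32r_t$ at level $t$. At level $0$ the cells are singletons. Level $t$ is obtained in three steps.

1. Consider the graph formed by the cells of level $t-1$ and the short edges. While some connected union of unused cells has diameter at least $r_t$, grow such a union, one cell at a time, until its diameter first reaches $r_t$. This *seed* has diameter at most $3r_t$. Each component of the cells left over has diameter below $r_t$. Attach it to an adjacent seed if there is one. The resulting sets are the *clusters*, and they have diameter at most $7r_t$. At most $e_t+1$ clusters have no seed.
2. For each group $g$ of level $t$ in turn, *claim* all unclaimed clusters that meet $X_g$. Their union, if non-empty, is a *core*. It lies within distance $8r_t$ of $p_g$.
3. Claim each remaining cluster that is joined to a core by a short edge, and attach it to one such core. A core together with its attached clusters becomes a cell, which lies within $16r_t$ of $p_g$. Each unclaimed cluster becomes a cell by itself.

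We stop when all groups have been treated and only one cell remains. The number of levels is polynomial in the input size.

Let $c_t$ be the number of clusters claimed at level $t$. Let $\Phi_t$ be the sum of the diameters of the cells of level $t$, plus the length of the edges of $M$ between different cells. Thus $\Phi_0=\mathrm{mst}(X)$.

Forming clusters does not increase the potential, by the triangle inequality. Steps 2 and 3 remove at least $r_t$ for each claimed cluster with a seed, and add at most $32m_tr_t$. Also, $c_t=0$ if $m_t=0$. Hence $c_tr_t\le\Phi_{t-1}-\Phi_t+(e_t+33m_t)r_t$, and so
$$\sum_tc_tr_t=O(Z).\tag{1}$$

*A spanning tree.* We build a tree $M'$ along with the hierarchy. In Step 1, join the cells of each cluster by a spanning tree of short edges. In Steps 2 and 3, join the merged parts by spanning trees of *extra* edges. Level $t$ adds at most $c_t$ extra edges, each of length at most $32r_t$. So $M'$ has length $O(Z)$, and every cluster and every core induces a subtree of it.

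For a core $Q$ of level $t$, write $r_Q=r_t$, and let $\deg(Q)$ count the edges of $M'$ leaving $Q$. We claim that
$$\sum_Q\deg(Q)\,r_Q=O(Z).\tag{2}$$
An edge leaves at most two cores per level. There are three kinds of contributions.

- An edge of $M$ contributes at most a constant times its length over all levels at which it is not short.
- An extra edge of level $t$ leaves only cores of level at most $t$. It contributes $O(r_t)$.
- A short edge leaving a core of level $t$ joins two claimed clusters, by Step 3. Clusters are connected in $M'$, so $M'$ has at most $c_t$ such edges.

Now (2) follows from (1).

*An ordering.* Let $Q$ be a core or the whole set $X$. Its *items* are the maximal cores properly contained in it, and the remaining single points. Contracting the items in $M'[Q]$ gives a tree. Move the ends of its edges to fixed representatives of the items, then double and shortcut. This orders the items of $Q$.

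Expanding recursively gives an ordering of $X$ in which every core is an interval. Each edge of $M'$ is used for only one set $Q$. By (2), the path through $X$ in this order has length $O(Z)$.

*The new groups.* Each client in a group of level $t$ lies in a core of level $t$. Consider the matrix with entries $|X_g\cap Q|$, indexed by the groups and cores of level $t$. Cancelling cycles gives a non-negative integer matrix $q(g,Q)$ with the same row and column sums. Its support is a forest inside the old support, so it has at most $2m_t$ non-zero entries.

Process these entries by increasing level. For each, give group $g$ the first $q(g,Q)$ clients of $Q$ not yet taken. There are enough such clients. Indeed, the total requested from $Q$ and the lower cores inside it equals the number of clients in $Q$ whose group has level at most that of $Q$.

The *span* of a set taken in this way is the interval from its first to its last client. Once the set is taken, its span contains no untaken client. Hence a later span contains an earlier one or is disjoint from it.

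To connect a set, walk along its span, and jump directly from one end to the other of each maximal earlier span inside it. Each edge of the ordering is walked at most once. Each span is jumped at most once, at cost at most $16r_Q$, where $Q$ is the core it was taken from. Finally, connect the set to $p_g$. This costs at most $17r_Q$, because $Q$ meets $X_g$. The total cost is $O(Z)+O(\sum_tm_tr_t)=O(Z)$. ◀

▶ **Observation 1.** *Suppose that every group lies inside one component of a graph $F$. Applying Lemma 6 to each component gives total cost $O(d(F)+\sum_g\rho_g)$, where $d(F)$ is the length of $F$.*

## 3 The Metric Case

### 3.1 A Logarithmic Approximation without Resource Augmentation

**Step 0: Preprocessing.** Add $\lambda/N$ to the distance between any two distinct points. This at most doubles $\mathrm{opt}$.

By Fakcharoenphol, Rao and Talwar [5], we can sample a hierarchically separated tree $T$ with leaf set $I\cup J$ such that $d\le d_T$ and $\mathbb E[d_T(p,q)]=O(\log N)\,d(p,q)$. After scaling and losing a constant factor, we may assume that all leaves have the same depth and that the edge above a node $u$ has length $\rho(u)=8^{\mathrm{height}(u)}$. Distinct leaves with lowest common ancestor $h$ then have distance between $\rho(h)/4$ and $\rho(h)$.

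▶ **Definition 7.** A *plan* consists of a set $B$ of non-root nodes, whose parent edges are *built*, and numbers $f(p,h)\ge0$ for every leaf $p$ and proper ancestor $h$ of $p$. The number $f(p,h)$ may be positive only if the whole path from $p$ to $h$ is built. For all clients $j$, vehicles $i$ and internal nodes $h$ we require
$$\sum_hf(j,h)=1,\qquad\sum_hf(i,h)\le k_i,\qquad\sum_{i\in I}f(i,h)=\sum_{j\in J}f(j,h).$$
The last equation is the *balance* at $h$. The plan has *building cost* $\sum_{u\in B}\rho(u)$ and *flow cost* $\sum_{i,h}f(i,h)\rho(h)/k_i$. Its cost is their sum.

▶ **Lemma 8.** *The expected cost of a cheapest plan is $O(\log N)\cdot\mathrm{opt}$.*

**Proof.** Take an optimal assignment. For each used vehicle $i$, build the subtree of $T$ spanned by $\{i\}\cup J_i$. Let $\ell_i$ be its length and $h_i$ its top node. Set $f(i,h_i)=|J_i|$, and $f(j,h_i)=1$ for $j\in J_i$. Since $\rho(h_i)\le4\ell_i$, the plan costs at most $5\sum_i\ell_i$. Moreover, $\mathbb E\sum_i\ell_i=O(\log N)\cdot\mathrm{opt}$. ◀

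**Step 1: One linear program per subtree.** We compute values $\gamma_g$ from the leaves upwards. Put $\gamma_i=0$ for vehicles and $\gamma_j=\infty$ for clients. For an internal node $g$, let $\gamma_g$ be the optimum of the following program $\mathrm{LP}(g)$ on the subtree of $g$, or $\infty$ if it is infeasible. Here $u^+$ is the parent of $u$, and $b_u$ indicates that $u$ is connected to $g$.

$$\begin{aligned}\min\quad&\sum_{u\ne g}\bigl(\rho(u)b_u+\gamma_u(b_{u^+}-b_u)\bigr)+\sum_{i,h}f(i,h)\rho(h)/k_i\\
\text{s.t.}\quad&b_g=1,\qquad0\le b_u\le b_{u^+},\qquad f\ge0,\\
&\sum_hf(j,h)=b_j,\qquad\sum_hf(i,h)\le k_ib_i,\\
&\text{balance at every internal node of the subtree.}\end{aligned}$$

If $\gamma_u=\infty$, we omit the term containing it and require $b_u=b_{u^+}$.

By induction, $\gamma_g$ is at most the cost of any plan for the subtree of $g$. To see this, let $b$ indicate the component of $g$ in such a plan, and keep $f$ on that component. Each subtree cut off from it carries a plan of its own.

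**Step 2: Rounding to a plan.**

▶ **Lemma 9.** *For every $g$ with $\gamma_g<\infty$, a plan for its subtree of cost at most $5\gamma_g$ can be found in polynomial time.*

**Proof.** The claim is trivial for leaves. Otherwise, start from an optimal solution of $\mathrm{LP}(g)$. We make $b$ integral one height at a time, going downwards, by an argument of Shapley–Folkman type [14].

Suppose that $b$ is integral above height $t$. Let $H_t$ be the set of nodes above height $t$ with $b=1$, including $g$. Consider each node $u$ of height $t$ with $b_u>0$. Multiply all variables $b_v$ and $f(p,\cdot)$ of its subtree, including $b_u$, by $\theta_u/b_u$. Here $\theta_u\in[0,1]$, and $\theta_u=1$ if $\gamma_u=\infty$.

The constraints inside these subtrees are homogeneous, so they remain satisfied. Feasibility therefore requires only the $|H_t|$ balance equations at the nodes of $H_t$. These are linear in $\theta$ and hold for $\theta_u=b_u$. The objective is affine in $\theta$. Choose an optimal vertex $\theta$. The objective does not increase, and at most $|H_t|$ coordinates are fractional. Call their nodes *forced*.

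For each forced $u$, add $1-\theta_u$ times an optimal solution of $\mathrm{LP}(u)$. If $u$ is a vehicle, simply raise $b_u$ to $1$. The added solution uses no node above $u$, so feasibility is preserved, and now $b_u=1$. Its cost replaces the term $\gamma_u(1-\theta_u)$. Hence the objective increases by at most $\rho(u)$.

At the end $b$ is integral. Build the edges above the nodes $u\ne g$ with $b_u=1$. Let $W$ be their length and $L$ the flow cost. Let $U$ be the set of nodes with $b_u=0$ and $b_{u^+}=1$. Then
$$W+L+\sum_{u\in U}\gamma_u\le\gamma_g+\sum_{u\text{ forced}}\rho(u).$$

We bound the last sum. In the first round there is a single homogeneous equation, so at most one child of $g$ is forced. If one is, another child has $\theta=1$. Otherwise $\theta$ could be scaled both up and down, and would not be a vertex. So the first round contributes at most $W/2$.

Later rounds matter only if the edge above some child of $g$ is built. In that case $|H_t|\le2|H_t\setminus\{g\}|$. Charge each node $h\in H_t\setminus\{g\}$ for at most two forced nodes of height $t$. Its total charge is at most $2\rho(h)(\frac18+\frac1{64}+\cdots)=\frac27\rho(h)$.

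The forced nodes thus cost at most $(\frac12+\frac27)W\le\frac45W$. It follows that $W+L+5\sum_{u\in U}\gamma_u\le5\gamma_g$. Recursing on the nodes of $U$ completes the plan. ◀

**Step 3: From a plan to a feasible assignment.** In a plan, many vehicles may each send a small part of their capacity far away. We concentrate this traffic on the largest vehicles. The exchange resembles the one behind the shortest-remaining-time rule in scheduling [13].

▶ **Lemma 10.** *A plan of cost $z$ can be converted in polynomial time into an assignment of cost $O(z)$.*

**Proof.** For fixed $B$, optimizing $f$ is a minimum-cost flow problem, so we may take $f$ integral. This assigns each client $j$ to a vehicle $i(j)$ through a common ancestor $h_j$. The two lie in the same component of the built forest, and the flow cost is $\sum_j\rho(h_j)/k_{i(j)}$.

A node $u$ *exports* a client if the client lies outside the subtree of $u$ and its current vehicle lies inside. Process the non-root nodes from the leaves upwards. At $u$, let $I_u$ be the set of vehicles serving clients exported by $u$. Redistribute all clients of these vehicles as follows.

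- Sort the exported clients by non-increasing capacity of their current vehicles.
- In this order, fill the vehicles of $I_u$ with them, largest vehicle first.
- Put the other clients of $I_u$ in the remaining space.

No exported client moves to a smaller vehicle. Indeed, if the $s$-th client had a vehicle of capacity $k$, then the vehicles of $I_u$ of capacity at least $k$ have room for $s$ clients.

All vehicles of $I_u$, and all their clients, lie in the built component of $u$. So each client remains in the component of its vehicle. For nodes processed later, the set of exported clients is unchanged, and none of these clients has moved to a smaller vehicle.

Let $n_u$ be the number of vehicles serving clients exported by $u$ after this step. All but one of them are full of exported clients. Hence $n_u=0$ for $u\notin B$, and otherwise
$$n_u\le1+\sum_{j\text{ exported by }u}1/k_{i(j)}.$$
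A client $j$ is exported only by nodes on the path from $i(j)$ to a child of $h_j$. Therefore $\sum_un_u\rho(u)\le z$.

The other vehicles below $u$ are never touched again. So in the end at most $n_u$ vehicles below $u$ serve clients outside its subtree. If $u$ is the highest node for which a given vehicle does this, all its clients are within distance $8\rho(u)$ of it. The radii of all vehicles thus sum to at most $8z$. Apply Observation 1 to the built forest, using $d\le d_T$. ◀

Lemmas 8–10 give the factor $O(\log n)$.

Now suppose that the cities form an ultrametric. A distance in the fleet instance is a sum of two pendant lengths, a distance between cities, and $\lambda/N$. Replacing this sum by the maximum changes distances by a factor of at most $4$ and gives an ultrametric. That ultrametric embeds into a tree as in Step 0 with constant distortion. This completes the proof of Theorem 1.

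### 3.2 A Constant Factor with a Small Resource Augmentation

Put $\varepsilon=\mu/12$.

**Step 0: A linear program.** An *option* $o$ consists of a vehicle $i(o)$ and a radius $\rho_o$. The radii of vehicle $i$ are its distances to the clients, with positive values rounded up to powers of two. We use non-negative variables $y_o$ and $x_{oj}$, and an edge vector $z^o$ on the complete graph on $I\cup J$. We set $x_{oj}=0$ if $d(i(o),j)>\rho_o$.

$$\begin{aligned}\min\quad&\sum_o\Bigl(\rho_oy_o+\sum_ed(e)z^o_e\Bigr)\\
\text{s.t.}\quad&\sum_{o:\,i(o)=i}y_o\le1,\qquad\sum_ox_{oj}=1,\qquad x_{oj}\le y_o,\qquad\sum_jx_{oj}\le k_{i(o)}y_o,\\
&z^o(\delta(S))\ge x_{oj}\quad\text{whenever }S\text{ separates }i(o)\text{ from }j.\end{aligned}$$

The program can be solved in polynomial time using minimum cuts. An optimal assignment gives a solution of value at most $3\,\mathrm{opt}$.

**Step 1: Confining each option to one class of clients.** We use a decomposition as in Zhao and Xiao [18, Lemma 3].

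Take a Gomory–Hu tree [7] for $z=\sum_oz^o$. Contract its edges of value at least $\varepsilon$, and root the resulting tree. Its nodes are called *classes*. For a class $K$, let $V_K$ be the union of $K$ and its descendants. Then $z(\delta(V_K))<\varepsilon$.

Every cut that splits a class has $z$-value at least $\varepsilon$. So $z/\varepsilon$ is feasible for the cut relaxation of the Steiner forest problem of connecting each class. The algorithm of Goemans and Williamson [6] finds a forest of at most twice the optimum of this relaxation. We obtain a forest $F_0$ of length $O(\mathrm{opt}/\varepsilon)$ that connects each class.

Replace each option $o$ by one option $(o,K)$ per class, with the same vehicle and radius. This option serves only clients of $K$. Put $\beta_{oK}=z^o(\delta(V_K))$, and define
$$x_{(o,K),j}=\max\{0,\,x_{oj}-\beta_{oK}\}\quad(j\in K),$$
$$y_{(o,K)}=\max\Bigl\{\max_jx_{(o,K),j},\ \frac1{k_{i(o)}}\sum_jx_{(o,K),j}\Bigr\}.$$

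▶ **Lemma 11.** *Each client keeps total $x$-value at least $1-\varepsilon$, and $\sum_Ky_{(o,K)}\le2y_o$.*

**Proof.** The first claim follows from $\sum_o\beta_{oK}<\varepsilon$.

Fix $o$. Let $\alpha_K$ be the largest $x_{oj}$ over clients $j\in K$, or $0$ if there are none. If $\alpha_K>\beta_{oK}$, the cut constraint implies $i(o)\in V_K$. So these classes lie on one path to the root. If $K$ is one of them and $K'$ is a proper ancestor, then $V_K$ separates $i(o)$ from $K'$. Hence $\alpha_{K'}\le\beta_{oK}$.

The non-empty intervals $(\beta_{oK},\alpha_K]$ are therefore disjoint subsets of $[0,y_o]$. Thus the first terms in the maxima defining $y_{(o,K)}$ sum to at most $y_o$. The second terms also do, by the capacity constraint. ◀

From now on, "option" refers to these new options. For a class $K$, let $\Delta_K=\varepsilon^{-1}\sum\rho_oy_o$, summed over its options. Then $\sum_K\Delta_K=O(\mathrm{opt}/\varepsilon)$. Delete the options of $K$ with radius above $\Delta_K$. Their total $y$-value is at most $\varepsilon$, so each client keeps $x$-value at least $1-2\varepsilon$.

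**Step 2: Choosing radii.** Given a threshold $\sigma$, sort the options of a vehicle $i$ by non-increasing radius. The options in the longest prefix of total $y$-value at most $\sigma$ are *$\sigma$-light*. The others are *$\sigma$-heavy*. Every $\sigma$-heavy option of $i$ has radius at most
$$\sigma^{-1}\sum_{o:\,i(o)=i}\rho_oy_o.\tag{3}$$

We can therefore afford the heavy options. The next lemma handles the light ones. As in quasi-uniform sampling [17], the cost of repairing failures decreases geometrically.

▶ **Lemma 12.** *Let clients have demands $\varphi_j>0$ and vehicles have bounds $\kappa_i$. Suppose that non-negative $x,y$ satisfy*
$$\sum_{o:\,i(o)=i}y_o\le1,\qquad\sum_ox_{oj}\ge1,\qquad x_{oj}\le y_o,\qquad\sum_j\varphi_jx_{oj}\le\kappa_{i(o)}y_o,$$
*and that $x_{oj}>0$ only if $j$ is in the class of $o$ and $d(i(o),j)\le\rho_o$. In randomized polynomial time one can distribute all demands fractionally among the options so that:*

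1. *client $j$ uses only options $o$ of its class with $d(i(o),j)\le3\rho_o$;*
2. *vehicle $i$ receives at most $6\kappa_i$;*
3. *the largest radii $R_i$ used by the vehicles satisfy $\mathbb E\sum_iR_i=O(\sum_o\rho_oy_o)$.*

**Proof.** We describe one round. Let $C=256$ and use the threshold $1/C$. Independently for each vehicle, sample at most one light option, taking $o$ with probability $Cy_o$. The round uses only heavy and sampled options. By (3), the expected sum of the largest radii used is at most $2C\sum_o\rho_oy_o$.

A client with $x$-value at least $1/2$ on heavy options distributes its demand proportionally among them. This gives vehicle $i$ at most $2\kappa_i$.

For every other client $j$, sort its light options by radius. Let $x^-_{\cdot j}$ be the lowest $1/4$ of a unit of its $x$-mass on these options, and let $x^+_{\cdot j}$ be the highest $1/4$. Thus $x^-_{oj}>0$ and $x^+_{o'j}>0$ imply $\rho_o\le\rho_{o'}$.

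The variable $Y_j=\sum_{o\text{ sampled}}x^+_{oj}/y_o$ is a sum of independent terms in $[0,1]$, with mean $C/4$. Call $j$ *lucky* if $Y_j\ge C/8$. By Chernoff's bound, $j$ is unlucky with probability at most $e^{-C/32}=e^{-8}$.

Call a light option $o$ *bad* if unlucky clients contribute more than half of $\sum_j\varphi_jx^-_{oj}$, and *good* otherwise. By Markov's inequality, $o$ is bad with probability at most $2e^{-8}$.

An unlucky client $j$ with $x^-$-value at least $1/8$ on good options hands its demand to them, at most $8\varphi_jx^-_{oj}$ to option $o$. A good option $o$ forwards what it receives to its lucky clients $j'$, in proportion to $\varphi_{j'}x^-_{oj'}$. So $j'$ receives at most $8\varphi_{j'}x^-_{oj'}$ from $o$, and at most $2\varphi_{j'}$ in total.

Each lucky client $j'$ sends its own demand, and what it has received, to the sampled options $o'$, in proportion to $x^+_{o'j'}/y_{o'}$. A sampled option receives at most
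$$\sum_{j'}\frac{3\varphi_{j'}x^+_{o'j'}}{y_{o'}\,C/8}\le\kappa_{i(o')}.$$
Demand that travels along $j\to o\to j'\to o'$ stays in its class, and $d(i(o'),j)\le\rho_{o'}+2\rho_o\le3\rho_{o'}$.

The remaining clients have $x^-$-value at least $1/8$ on bad options. Restrict to these clients and options, and replace $(x,y,\kappa)$ by $(8x^-,16y,\kappa/2)$. All hypotheses hold again. In expectation, $\sum_o\rho_oy_o$ is multiplied by at most $32e^{-8}<1/2$.

Repeat until no client remains. A round loads each vehicle with at most three times its current bound, so the total load is at most $6\kappa_i$. The expected radii also form a geometric series. The positive $y$-values grow by a factor of $16$ per round and stay at most $1$, so the number of rounds is polynomial in the input size. ◀

Return to the solution from Step 1, and split it at the threshold $\varepsilon$. Keep the $x$-values on heavy options. They load vehicle $i$ with at most $k_i$.

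Let $\varphi_j$ be the $x$-value of client $j$ on light options. If $\varphi_j<\varepsilon$, discard this part. For the other clients, apply Lemma 12 to the light options, with values $x_{oj}/\varphi_j$ and $y_o/\varepsilon$, and with $\kappa_i=\varepsilon k_i$. These satisfy its hypotheses.

Each client is now served to an extent of at least $1-3\varepsilon$. After scaling each client to $1$, the load of vehicle $i$ is at most
$$\frac{1+6\varepsilon}{1-3\varepsilon}\,k_i\le(1+\mu)k_i.$$
By integrality of flows, each client can choose one of the options it uses so that vehicle $i$ gets at most $\lceil(1+\mu)k_i\rceil$ clients. By (3) and Lemmas 11 and 12, the largest radii used satisfy $\mathbb E\sum_iR_i=O(\mathrm{opt}/\varepsilon)$.

**Step 3: Building the railways.** For each vehicle $i$ and radius $\rho$, form one group from the clients that chose an option with this vehicle and radius. The group lies within distance $3\rho$ of $i$. The positive radii are powers of two, so these distance bounds sum to at most $6\sum_iR_i$.

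Call two classes *adjacent* if they have clients in a common group. By the deletion in Step 1, adjacent classes $K,K'$ are at distance at most $6\min\{\Delta_K,\Delta_{K'}\}$. Take a spanning forest of this adjacency graph and add corresponding edges to $F_0$. Rooting the forest and charging each edge to its child class shows that they have total length at most $6\sum_K\Delta_K$.

Every group now lies in one component of a graph of length $O(\mathrm{opt}/\varepsilon)$. Observation 1 gives a partition with the same loads and expected cost $O(\mathrm{opt}/\varepsilon)$. Together with Lemma 5, this proves Theorem 2.

## 4 The Euclidean Case and Other Structured Metrics

As in [12], we pass to a graph of small treewidth. We use the following results of Talwar [16] and of Cohen-Addad, Le, Pilipczuk and Pilipczuk [4]. Consider a metric with polynomially bounded aspect ratio that has bounded doubling dimension, or is the metric of a graph excluding a fixed minor. One can sample an embedding of it into a polynomial-size graph of polylogarithmic treewidth, in which no distance decreases and each distance increases by at most a constant factor in expectation.

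**Step 0: Preprocessing.** No tree of an optimal assignment is longer than $N\lambda$. Discard the vehicles with longer pendant edges, and cap all capacities at $N$.

In the doubling case, treat separately each component of the graph joining cities at distance at most $N\lambda$. Choose a maximal set of cities at mutual distance at least $\lambda/N$. Attach every other city to its nearest chosen city by a pendant edge of length $\lambda/N$.

In the minor-free case, delete the edges longer than $N\lambda$, raise all other lengths to at least $\lambda/N^2$, and treat each component separately.

In both cases the optimum grows by $O(\lambda)$, and the aspect ratio is polynomial if pendant edges are ignored. Apply the embedding. Cap the edge lengths of the host graph at the diameter of the embedded metric, which preserves both distance guarantees. Then restore the pendant edges, giving each client and vehicle its own vertex. Call the resulting graph $G$. Its diameter is at most $\mathrm{poly}(N)\cdot\lambda$.

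Repeatedly removing balanced separators gives an elimination tree of $G$ of depth $\tau=\mathrm{polylog}(N)$; see [8]. Every edge of $G$ joins a vertex to one of its ancestors. Hence every connected subgraph contains a vertex that is an ancestor of all its vertices.

**Step 1: Hubs.** A *hub* is a pair $(p,\rho)$ consisting of a vertex and a radius. The radius is one of the $O(\log N)$ values $2^s\lambda/N$, $s\ge0$, up to $\mathrm{poly}(N)\cdot\lambda$.

A *scheme* consists of a forest $F$ in $G$ and a choice of a hub for each client and each used vehicle. A point $q$ may choose $(p,\rho)$ if $p$ is an ancestor of $q$ (possibly $q$ itself), the two lie in one component of $F$, and $d_G(p,q)\le\rho$. At each hub, the total capacity of the vehicles must be at least the number of clients. The cost of the scheme is the length of $F$ plus the radii chosen by the vehicles.

▶ **Lemma 13.** *A cheapest scheme has expected cost $O(\mathrm{opt})$. A scheme of cost $z$ yields an assignment of cost $O(z)$.*

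**Proof.** Map each tree of an optimal assignment to a connected subgraph of $G$. Its vehicle and clients choose the top vertex of this subgraph, with the length of the subgraph rounded up as the radius. Let $F$ be a spanning forest of the union of these subgraphs. The cost is at most three times their total length, plus $\lambda$.

Conversely, distribute the clients of each hub $(p,\rho)$ among its vehicles. Each client is then within distance $2\rho$ of its vehicle, and in the same component of $F$. Apply Observation 1. ◀

**Step 2: The dynamic program.** We encode a scheme by labels. The label of a vertex gives the root of its component in $F$, its parent and depth in $F$, and its hub if it has one. The parent must be a neighbour with the same root and smaller depth. Only the named root may lack a parent. There are polynomially many labels. Apart from the capacity constraints, every condition relates a vertex to one of its ancestors in the elimination tree.

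A table entry for a vertex $u$ specifies two things:

- the labels of $u$ and its ancestors;
- for each hub at one of these vertices, the capacity minus the number of clients contributed by the subtree of $u$.

The entry stores the cheapest consistent labelling of the subtree of $u$, where each vertex pays for its parent edge and each vehicle for its radius. We combine the children one at a time by adding their contributions, and then add that of $u$. We discard the entries in which a hub at $u$ has a negative total, since no vertex outside the subtree can choose that hub.

An entry consists of $O(\tau\log N)$ polynomially bounded numbers. A cheapest scheme is therefore found in time $N^{O(\tau\log N)}$. Lemmas 5 and 13 now give Theorem 3. All three algorithms solve the fleet problem, so Corollary 4 follows as well.
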